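\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Pen}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\vertiii}[1]{|\!|\!|#1|\!|\!|}

\title{\bf Sharp Sample Size Thresholds for Point Identification of Large-Scale Vector AutoRegressive Moving Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
A Vector AutoRegressive Moving Average (VARMA) process can have many parameterizations. Wilms, Basu, Bien and Matteson single out the one with the smallest elastic net penalty. Given $T$ observations of $d$ series, their bound on the squared error of estimating it is of order $(d^6\log d/T)^{1/4}$ at best. We determine the sample size that this task requires. For fixed orders $p,q\ge1$ with $p+q\ge3$ and a target of bounded $\ell_1$-norm, uniformly consistent estimation is possible if and only if $d^2/(T\log d)\to0$. Around this threshold, the minimax squared error of the worst equation has exact order $\min\{1,d/\sqrt{T\log d}\}$. Without sparsity, the threshold for that loss is $d^2/T\to0$, and convex optimization attains it. The sparse VARMA$(1,1)$ is an exception: its threshold is $\log d/T\to0$. The proofs combine a Gaussian coupling for long autoregressions, a bias correction of the penalty, and moment matching.

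\section{Introduction}

The coefficients of a multivariate time series model are often read as a description of how its components interact. Such a reading requires coefficients that are uniquely defined and can be recovered from data. Both requirements are delicate once moving average terms are present. This paper asks how long a record is needed for the second.

We study the stationary $d$-dimensional VARMA$(p,q)$ model
\begin{equation}\label{model}
y_t=\sum_{\ell=1}^p\Phi_\ell y_{t-\ell}+\sum_{m=1}^q\Theta_m a_{t-m}+a_t,
\end{equation}
where $p,q\ge1$ are known and the $a_t$ are independent $N(0,\Sigma_a)$ with $\Sigma_a$ nonsingular. Different coefficients can generate the same process. The classical remedies, such as echelon forms and scalar components, require a combinatorial specification step; see the review \cite{duker}.

Wilms et al.\ \cite{wilms} replace this step by an optimization. Their target minimizes $\|\cdot\|_1+(\alpha/2)\|\cdot\|_F^2$ over all equivalent parameterizations. Their main result, Proposition 4.4, bounds the forecast error, the distance to the equivalence class, and the distance to the target. They call convergence in the last sense \emph{point identification}. For a target of $\ell_1$-norm at most $M$, their bound on the squared Frobenius distance is at best of order
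\begin{equation}\label{old}
\frac{M^2}{\alpha}\left(\frac{d^6\log d}{T}\right)^{1/4}.
\end{equation}
Their introduction announces the regime $d^4\log d/T\to0$, and their conclusion asks whether restricted eigenvalue assumptions would give a better rate.

Later work has largely avoided the question. Zheng \cite{zheng} obtains high-dimensional bounds for an identifiable infinite-order autoregression that replaces \eqref{model}. Paulin and Elvira \cite{paulin} recover the autoregressive representation in fixed dimension and explicitly leave identification aside. We know of no improvement on the point identification result of \cite{wilms}, and of no lower bound for it. We provide both, with no restricted eigenvalue assumption.

\textbf{I. A faster convex estimator.} We replace \eqref{old} by
\[
\min\left\{\frac{M}{\sqrt\alpha}\left(\frac{d^2}{T}\right)^{1/4},\ \frac{d^2}{\alpha\sqrt T}\right\}.
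\]
Even without sparsity, all equations are estimated consistently when $d^2/T\to0$ (Proposition \ref{upper}(a)).

\textbf{II. Consistency with fewer than $d^2$ observations.} For sparse targets, correcting the bias of the estimated penalty replaces $T$ by $T\log d$ in these bounds, in a range of sample sizes that contains the threshold (Proposition \ref{upper}(b)).

\textbf{III. Sharp thresholds for all orders.} When $p+q\ge3$, no estimator improves on either threshold (Proposition \ref{lower}). When $p=q=1$, sparse targets can be estimated as soon as $\log d/T\to0$ (Proposition \ref{oneone}). Proposition \ref{threshold} collects these results.

Several of our tools are borrowed. Approximating the absolute value and matching moments are the methods of Lepski, Nemirovski and Spokoiny \cite{lns} and Cai and Low \cite{cailow} for estimating the $\ell_1$-norm of a Gaussian mean. Here the object is the minimizer of such a norm over an unknown affine space, and the data are dependent. Cancelling Gaussian noise by imaginary noise comes from the measurement error literature \cite{stefanski}. Our coupling stops a martingale and completes its variance, as in Belloni and Oliveira \cite{belloni}.

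\section{Identification of the VARMA}\label{sec:id}

\textit{Notation.} We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for entrywise norms. The pseudoinverse of $A$ is $A^+$, and $\Lambda^+_{\min}$ is the smallest nonzero eigenvalue. The spectral density of $y_t$ is $f_y$, and $\vertiii{f_y}=\max_\theta\|f_y(\theta)\|$. Throughout, $d\ge10$ and $0<\alpha\le1$.

\subsection{Identification Target}

Let $\Phi(L)=I-\sum_\ell\Phi_\ell L^\ell$ and $\Theta(L)=I+\sum_m\Theta_mL^m$. We assume that \eqref{model} is stable and invertible: neither determinant vanishes on the closed unit disk. The process then determines $\Pi(L)=\Theta(L)^{-1}\Phi(L)=I-\sum_{\tau\ge1}\Pi_\tau L^\tau$. Put $D=d(p+q)$ and
\[
\beta=[\Phi_1:\cdots:\Phi_p:\Theta_1:\cdots:\Theta_q]^\top\in\R^{D\times d}.
\]
Column $\beta_i$ holds the coefficients of equation $i$. The target of \cite{wilms} is
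\[
\beta^*=\argmin_{\beta\in\mathcal E}\Pen_\alpha(\beta),\qquad
\Pen_\alpha(\beta)=\|\beta\|_1+\frac\alpha2\|\beta\|_F^2,\qquad
\mathcal E=\{\beta:\Phi(L)=\Theta(L)\Pi(L)\}.
\]

Let $z_t$ stack $y_{t-1},\dots,y_{t-p},a_{t-1},\dots,a_{t-q}$, and let $\Sigma_z=\var(z_t)$, which may be singular. Fix $K\ge1$ and $\rho\in(0,1)$. For $1\le M\le\infty$, the class $\mathcal V(M)$ consists of the processes with $\|\beta^*\|_1\le M$ and
\begin{equation}\label{class}
\vertiii{f_y}\le K,\qquad \|\Pi_\tau\|\le K\rho^\tau\ \ (\tau\ge1),\qquad
\Lambda^+_{\min}(\Sigma_z)\ge1/K,\qquad \max_i\|\beta_i^*\|\le K.
\end{equation}
These conditions bound quantities that already enter the error bound of \cite{wilms}. In particular, $\|\beta_i^*\|\le K_y+K_y^2$ in their notation. Unless stated otherwise, positive constants $c,C$ depend only on $(p,q,K,\rho)$ and may change between occurrences.

\subsection{A Finite Description of the Equivalence Class}

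Set $\Pi_0=-I$, $\Pi_\tau=0$ for $\tau<0$, and $\Phi_\ell=0$ for $\ell>p$. Then $\beta\in\mathcal E$ means
\begin{equation}\label{system}
\Phi_\ell-\sum_{m=1}^q\Theta_m\Pi_{\ell-m}=\Pi_\ell\qquad(\ell\ge1).
\end{equation}
Transposing and stacking the first $k$ equations gives a system $W\beta=V$. Both $W$ and $V$ are affine functions of $\Pi_{1:k}=[\Pi_1:\cdots:\Pi_k]$.

\begin{proposition}\label{finite}
There are $k>\max(p,q)$ and $\sigma\in(0,1]$, depending only on $(p,q,K,\rho)$, such that the following hold on $\mathcal V(\infty)$.

\noindent(a) The eigenvalues of $\Sigma_a$ and of every $f_y(\theta)$ lie in $[c,C]$.

\noindent(b) We have $\mathcal E=\{\beta:W\beta=V\}$, $\ker W=\ker\Sigma_z$ and $\|W\|+\|V\|\le C$. Every nonzero singular value of $W$ is at least $\sigma$.
\end{proposition}

The minimization defining $\beta^*$ therefore separates over equations. The projection of $x\in\R^D$ onto the admissible coefficients of equation $i$ is
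\[
b_i(x)=x-W^+(Wx-Ve_i).
\]
It fixes $\beta_i^*$, and strong convexity gives
\begin{equation}\label{strong}
\frac\alpha2\|b_i(x)-\beta_i^*\|^2\le\Pen_\alpha(b_i(x))-\Pen_\alpha(\beta_i^*).
\end{equation}

\subsection{Sparse Identification on a Grid}

Under sparsity, we lose little by restricting $x$ to a coarse grid. The useful feature of the next bound is that the loss does not involve $d$.

\begin{proposition}\label{grid}
Let $M<\infty$, $h>0$ and $\mathcal N_h=\{x\in h\mathbb Z^D:\|x\|_1\le M,\ \|x\|\le K\}$. Then $\log|\mathcal N_h|\le(M/h)\log(2D+1)$. On $\mathcal V(M)$, for every $i$,
\[
\min_{x\in\mathcal N_h}\Pen_\alpha(b_i(x))\le\Pen_\alpha(\beta_i^*)+CM^{4k}h.
\]
\end{proposition}

Both propositions are proved in Appendix \ref{app:id}.

\section{Estimation of the VARMA}\label{sec:est}

We observe $y_1,\dots,y_T$ and proceed in two phases. Phase-II uses the coefficients of a long autoregression, as in \cite{galbraith}, whereas \cite{wilms} use its residuals.

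\subsection{Phase-I: Two Long Autoregressions}

Let $\tilde p=k+\lceil2\log T/\log(1/\rho)\rceil$ and $n=\lfloor(T-\tilde p)/2\rfloor$. Let $X_t$ stack $y_{t-1},\dots,y_{t-\tilde p}$. Divide $\{\tilde p+1,\dots,\tilde p+2n\}$ into consecutive halves $I_1,I_2$. Regress $y_t$ on $X_t$ by least squares over $I_j$, and let $\hat\Pi^{(j)}$ hold the first $k$ coefficient matrices. If this is not defined, set $\hat\Pi^{(j)}=0$.

\subsection{Phase-II: Minimizing the Estimated Penalty}

Form $\hat W_j,\hat V_j$ from $\hat\Pi^{(j)}$. Let $\hat W_j^\dagger$ be the pseudoinverse computed after discarding singular values below $\sigma/2$. Define the affine maps
\[
\hat b_i^{(j)}(x)=x-\hat W_j^\dagger(\hat W_jx-\hat V_je_i),\qquad
\bar b_i=\frac{\hat b_i^{(1)}+\hat b_i^{(2)}}2,\qquad
\tilde b_i=\frac{\hat b_i^{(1)}-\hat b_i^{(2)}}2.
\]

\textbf{The convex estimator.} Let $\hat x_i$ minimize $\Pen_\alpha(\bar b_i(x))$ over $\|x\|\le K$.

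\textbf{The debiased estimator.} Noise can inflate $\|\bar b_i(x)\|_1$ by an amount of order $d/\sqrt T$. To reduce this bias, put
\[
\psi_0(s,t)=\frac2\pi\int_0^\omega\frac{1-\cos(us)\cosh(ut)}{u^2}\,du,\qquad
\psi(s,t)=\psi_0\bigl(s,\min\{|t|,t_0\}\bigr).
\]
Let $\hat x_i$ minimize, over $x\in\mathcal N_h$,
\[
\hat F_i(x)=\sum_{l=1}^D\psi\bigl(\bar b_{il}(x),\tilde b_{il}(x)\bigr)+\frac\alpha2\|\bar b_i(x)\|^2.
\]
The half-difference $\tilde b_i(x)$ acts as an independent copy of the noise in $\bar b_i(x)$, so no variances need to be estimated.

\textbf{The final step.} In both cases we report
\begin{equation}\label{final}
\hat\beta\in\argmin_\beta\Bigl\{\max_i\|\beta_i-\bar b_i(\hat x_i)\|:\ \|\beta\|_1\le M,\ \max_i\|\beta_i\|\le K\Bigr\}.
\end{equation}
Write $\Delta=\max_i\|\hat\beta_i-\beta_i^*\|$. Since $\beta^*$ is feasible in \eqref{final},
\begin{equation}\label{transfer}
\Delta\le2\min\Bigl\{K,\max_i\|\bar b_i(\hat x_i)-\beta_i^*\|\Bigr\},\qquad
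\|\hat\beta-\beta^*\|_F^2\le\min\{2M\Delta,d\Delta^2\}.
\end{equation}

\subsection{Choosing Tuning Parameters}

For a fixed $\gamma\in(0,1]$ and a sufficiently large constant $A=A(p,q,K,\rho)$, take
\[
t_0=A\sqrt{\frac{\log d}T},\qquad
\omega=\frac\gamma{16A}\sqrt{T\log d},\qquad
h=\frac{d}{M^{4k}\sqrt{T\log d}}.
\]
We treat $K$, $\rho$ and $M$ as known. The convex estimator needs only linear algebra and convex programs of polynomial size. The debiased estimator uses exhaustive search; its purpose is to locate the statistical limit.

\section{Theoretical Properties}\label{sec:theory}

We consider the minimax risks
\[
\mathcal R_{\max}=\inf_{\hat\beta}\sup_{\mathcal V(M)}\E\max_i\|\hat\beta_i-\beta_i^*\|^2,\qquad
\mathcal R_F=\inf_{\hat\beta}\sup_{\mathcal V(M)}\E\|\hat\beta-\beta^*\|_F^2,
\]
where the infima run over all estimators. Our bounds are expressed through
\[
r=\min\left\{1,\frac d{\alpha\sqrt{T\log d}}\right\},\qquad
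\bar r=\min\left\{1,\frac d{\alpha\sqrt T}\right\}.
\]

\subsection{Gaussian Approximation in Phase-I}

The bias correction relies on nearly Gaussian errors, although Phase-I may estimate more than $T$ coefficients. An approximation in operator norm is enough.

\begin{proposition}\label{coupling}
Suppose $d^2\le T\log T$ and $T\ge T_0(p,q,K,\rho)$. For each process in $\mathcal V(\infty)$ there are, on an extended probability space, independent and identically distributed centered Gaussian matrices $G_1,G_2$ with $\var(\mathrm{vec}\,G_j)\preceq(C/T)I$ such that, with probability at least $1-C/T$,
\[
\max_{j=1,2}\|\hat\Pi^{(j)}-\Pi_{1:k}-G_j\|\le CT^{-1/10}\sqrt{d/T}.
\]
\end{proposition}

The proof is in Appendix \ref{app:one}.

\subsection{Estimation Error in Phase-II}

\begin{proposition}[Point-identified Estimation]\label{upper}
Consider any process in $\mathcal V(M)$.

\noindent(a) For $1\le M\le\infty$, the convex estimator satisfies
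\[
\E\max_i\|\hat\beta_i-\beta_i^*\|^2\le C\bar r,\qquad
\E\|\hat\beta-\beta^*\|_F^2\le C\min\{M\sqrt{\bar r},d\bar r\}.
\]
(b) If $T\le d^{4-\gamma}$ and $M\le d^{\gamma/(16k+4)}$, the debiased estimator satisfies the same bounds with $r$ in place of $\bar r$, and with $C$ also depending on $\gamma$.
\end{proposition}

The proof is in Appendix \ref{app:two}. Part (a) improves on \eqref{old} in each of $d$, $M$ and $\alpha$. For fixed $d$, it also improves the squared error from $T^{-1/4}$ to $T^{-1/2}$.

\subsection{Lower Bounds and Sharp Thresholds}

In this subsection, $M\ge6$ and $K\ge K_0(p,q,\rho)$ for a sufficiently large $K_0$.

\begin{proposition}[Minimax Lower Bounds]\label{lower}
Let $p+q\ge3$.

\noindent(a) We have $\mathcal R_{\max}\ge cr$ and $\mathcal R_F\ge c\min\{M,d\}\,r$.

\noindent(b) If $|p-q|\ge2$, then $\mathcal R_F\ge c\min\{M\sqrt r,dr\}$.

\noindent(c) If $M=\infty$, then $\mathcal R_{\max}\ge c\bar r^2$.
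\end{proposition}

The proof is in Appendix \ref{app:lower}.

\begin{remark}[Exact Rates]
In the range of Proposition \ref{upper}(b), the bounds match up to constants:
\[
\mathcal R_{\max}\asymp r\quad\text{if }p+q\ge3,\qquad
\mathcal R_F\asymp\min\{M\sqrt r,dr\}\quad\text{if }|p-q|\ge2.
\]
For all other $T$ and $M$, the convex estimator is within a factor $C\sqrt{\log d}$ of these lower bounds.
\end{remark}

The obstruction is visible in a VARMA$(2,1)$, where $\Phi_2=\Pi_2+\Theta_1\Pi_1$. Changing one entry of $\Theta_1$ can move a whole row of $\Phi_2$. Whether this lowers the penalty depends on the signs of about $d$ coefficients, each of which may be too small to detect. In a VARMA$(1,1)$ we have $\Phi_1=\Pi_1-\Theta_1$, and the same change moves only one entry.

\begin{proposition}[The VARMA$(1,1)$]\label{oneone}
Let $p=q=1$ and $M<\infty$. With $C$ also depending on $M$,
\[
c\min\left\{1,\frac{\log d}T\right\}\le\mathcal R_{\max}\le\mathcal R_F\le
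\frac C{\sqrt\alpha}\left(\frac{\log(dT)}T\right)^{1/8}.
\]
\end{proposition}

Appendix \ref{app:oneone} gives the proof and a convex procedure achieving the upper bound.

\begin{proposition}[Sample Size Thresholds]\label{threshold}
Fix $p,q,K,\rho,M,\alpha$, and let $T\to\infty$ with $d=d_T\ge10$.

\noindent(a) If $p+q\ge3$ and $M<\infty$, each of $\mathcal R_F$ and $\mathcal R_{\max}$ tends to zero if and only if $d^2/(T\log d)\to0$.

\noindent(b) If $p+q\ge3$ and $M=\infty$, then $\mathcal R_{\max}\to0$ if and only if $d^2/T\to0$.

\noindent(c) If $p=q=1$ and $M<\infty$, each of $\mathcal R_F$ and $\mathcal R_{\max}$ tends to zero if and only if $\log d/T\to0$.
\end{proposition}

\begin{proof}
For sufficiency in (a), use Proposition \ref{upper}(b) with $\gamma=1$ when $T\le d^3$. Its condition on $M$ holds for large $T$. When $T>d^3$, use Proposition \ref{upper}(a), where $\bar r\le T^{-1/6}/\alpha$. The other claims follow directly from Propositions \ref{upper}--\ref{oneone}.
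\end{proof}

\section{Conclusion}

We have found the sample size at which the elastic net parameterization of a sparse VARMA becomes estimable, for every pair of positive orders. Except for the VARMA$(1,1)$, a bound on the $\ell_1$-norm saves exactly a factor $\log d$ in the sample size needed to estimate every equation.

Some questions remain. We do not know whether the threshold $d^2/\log d$ can be reached in polynomial time. Beyond the range of Proposition \ref{upper}(b), our rates leave a gap of up to $\sqrt{\log d}$. For $|p-q|\le1$ and fixed $M$, we have the threshold for the Frobenius risk but not its rate. We have also not tracked the dependence on $(p,q,K,\rho)$, or revisited the forecasting and partial identification bounds of \cite{wilms}.

\appendix
\section*{Supplement}

Auxiliary symbols are local to each appendix. We use the following standard facts.

\begin{itemize}
\item[(F1)] The covariance matrix of any finite stretch of $y_t$ has eigenvalues between $2\pi\min_\theta\Lambda_{\min}(f_y(\theta))$ and $2\pi\vertiii{f_y}$. A centered stationary Gaussian scalar series $w_t$ with spectral density at most $F$ satisfies
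\[
\mathbb P\Bigl(\Bigl|n^{-1}\sum_{t=1}^nw_t^2-\E w_1^2\Bigr|>2\pi Fu\Bigr)\le2e^{-cn\min(u,u^2)}.
\]
See \cite[Propositions 2.3 and 2.4]{basu}.
\item[(F2)] The unit sphere of $\R^N$ has a subset of at most $9^N$ points over which $\|S\|\le2\max_v|v^\top Sv|$ for every symmetric $S$. A centered Gaussian $N_1\times N_2$ matrix with $\var(\mathrm{vec}\,G)\preceq vI$ has $\|G\|\le C\sqrt{v(N_1+N_2+u)}$ with probability at least $1-e^{-u}$. For independent standard entries, $\E\|G\|\le\sqrt{N_1}+\sqrt{N_2}$. See the net arguments and Gaussian comparison in \cite[Chapters 4 and 7]{vershynin}.
\item[(F3)] If $Z_1,\dots,Z_N$ are $\lambda$-Lipschitz functions of a standard Gaussian vector, Gaussian concentration gives $\E\max_j|Z_j-\E Z_j|\le C\lambda\sqrt{\log(2N)}$.
\end{itemize}

\section{Proofs for Identification}\label{app:id}

\begin{proof}[Proof of Proposition \ref{finite}]
(a) We have $\Sigma_a\preceq\var(y_t)\preceq2\pi KI$. For a unit vector $v\in\R^d$, the vector $g=\E[z_ta_{t-1}^\top]\Sigma_a^{-1}v$ lies in the range of $\Sigma_z$. It equals $v$ in the blocks of $y_{t-1}$ and $a_{t-1}$ and vanishes elsewhere. Let $g'$ equal $v$ in the block of $a_{t-1}$ only. Its projection onto the range of $\Sigma_z$ has norm at least $g^\top g'/\|g\|=1/\sqrt2$. Hence $v^\top\Sigma_av=g'^\top\Sigma_zg'\ge1/(2K)$. The lower bound on $f_y$ follows because $2\pi f_y=\Pi^{-1}\Sigma_a(\Pi^{-1})^*$ and $\|\Pi\|\le C$ on the unit circle.

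(b) Let $W_\infty$ be the coefficient matrix of the whole system \eqref{system}. Since $a_t=-\sum_{\tau\ge0}\Pi_\tau y_{t-\tau}$, we have $v^\top z_t=\sum_{\ell\ge1}(W_\infty v)_\ell^\top y_{t-\ell}$ for $v\in\R^D$. By (a) and (F1),
\[
c\|W_\infty v\|^2\le v^\top\Sigma_zv\le2\pi K\|W_\infty v\|^2.
\]
Thus $\ker W_\infty=\ker\Sigma_z$. On the orthogonal complement of this kernel, $\|W_\infty v\|\ge2\sigma\|v\|$ with $\sigma=(8\pi K^2)^{-1/2}$. For $k>\max(p,q)$, the block rows beyond $k$ have norm at most $C\rho^k$. Choose $k$ so that this is at most $\sigma$. Then $W$ has the same kernel, and $\|Wv\|\ge\sigma\|v\|$ on its complement. The two systems have a common solution and the same kernel, so their solution sets agree. The norm bounds follow from \eqref{class}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{grid}]
Each grid point is a sum of $\lfloor M/h\rfloor$ vectors from $\{0,\pm he_1,\dots,\pm he_D\}$, which gives the count.

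Apply \eqref{system} to $\beta^*$. The entrywise $\ell_1$-norm is submultiplicative, so induction gives $\|\Pi_\ell\|_1\le\ell M^\ell$. Let $W_0$ be the value of $W$ at $\Pi_{1:k}=0$. Put $S=W^\top W$, $S_0=W_0^\top W_0$ and $U=S-S_0$. Then $\|W-W_0\|_1\le CM^k$. The absolute row and column sums of $W_0$ are at most $2$, so $\|U\|_1\le CM^{2k}$.

For $\ell\le\min(p,q)$, call the coordinates $\Phi_{\ell,ij}$ and $\Theta_{\ell,ij}$ a pair. The matrix $S_0$ is block diagonal, with a $2\times2$ block of ones for each pair and a $1$ for each unpaired coordinate. On the circle $|z|=\sigma^2/2$, the resolvent $R_0=(zI-S_0)^{-1}$ therefore has bounded absolute row and column sums. The resolvent $R=(zI-S)^{-1}$ has bounded operator norm there. We have
\begin{equation}\label{resolvent}
R-R_0=R_0UR_0+R_0URUR_0,
\end{equation}
and $\|URU\|_1\le\|U\|_1^2\|R\|$. Integrating around the circle shows that the orthogonal projections $Q,Q_0$ onto $\ker W,\ker W_0$ satisfy
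\[
\|Q-Q_0\|_1\le CM^{4k}.
\]

For a pair $(\phi,\theta)$, write $s=\phi+\theta$ and $w=\theta-\phi$. Then
\begin{equation}\label{pair}
|\phi|+|\theta|=\max\{|s|,|w|\},\qquad \phi^2+\theta^2=(s^2+w^2)/2.
\end{equation}
Round all sums, differences and unpaired coordinates of $\beta_i^*$ toward zero to multiples of $2h$. By \eqref{pair}, the resulting vector $x$ lies in $\mathcal N_h$, and $\|x-\beta_i^*\|_\infty\le2h$.

The vector $b^\circ=\beta_i^*+Q_0(x-\beta_i^*)$ has the differences of $x$, and the sums and unpaired coordinates of $\beta_i^*$. Thus $\Pen_\alpha(b^\circ)\le\Pen_\alpha(\beta_i^*)$ by \eqref{pair}. Since $b_i(x)=\beta_i^*+Q(x-\beta_i^*)$, we have $\|b_i(x)-b^\circ\|_1\le CM^{4k}h$. Both vectors have Euclidean norm at most $C$, so their penalties differ by at most $CM^{4k}h$.
\end{proof}

\section{Key Technical Ingredients}

The first ingredient linearizes the estimated projection. The second describes the bias correction.

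\begin{lemma}\label{linear}
For each process in $\mathcal V(\infty)$, each $i$ and each $\|x\|\le K$, there is a linear map $\mathcal L_{i,x}:\R^{d\times dk}\to\R^D$ with $\|\mathcal L_{i,x}(E)\|\le C\|E\|$ such that
\[
\|\hat b_i^{(j)}(x)-b_i(x)-\mathcal L_{i,x}(E_j)\|\le C\|E_j\|^2
\]
whenever $E_j=\hat\Pi^{(j)}-\Pi_{1:k}$ has norm at most $c$.
\end{lemma}

\begin{proof}
The differences $\hat W_j-W$ and $\hat V_j-V$ are linear in $E_j$ and have norm at most $C\|E_j\|$. For small $c$, the eigenvalues of $\hat W_j^\top\hat W_j$ lie in $[0,\sigma^2/8]\cup[7\sigma^2/8,C']$ for a constant $C'$. On the circle with diameter $[\sigma^2/2,C'+1]$,
\[
\hat W_j^\dagger=\frac1{2\pi\mathrm i}\oint z^{-1}(zI-\hat W_j^\top\hat W_j)^{-1}\,dz\ \hat W_j^\top.
\]
The same formula with $W$ gives $W^+$. Both resolvents are bounded on the circle. Expanding as in \eqref{resolvent} writes $\hat W_j^\dagger-W^+$ as a bounded linear function of $E_j$ plus a remainder of norm at most $C\|E_j\|^2$. Substitute this in the definition of $\hat b_i^{(j)}$ and collect the linear terms.
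\end{proof}

\begin{lemma}\label{bias}
The function $\psi$ is $2d^{\gamma/16}$-Lipschitz in each argument. If $\xi,\xi'$ are independent $N(0,v)$ with $v\le C_0/T$, and $A$ is large enough in terms of $C_0$, then
\[
\sup_{s\in\R}\bigl|\E\psi(s+\xi,\xi')-|s|\bigr|\le\frac{C}{\sqrt{T\log d}},
\]
where $C$ depends on $A$, $C_0$ and $\gamma$.
\end{lemma}

\begin{proof}
We have $|\int_0^\omega u^{-1}\sin(us)\,du|\le2$. Also, $(\cosh(ut)-1)/u$ and $\sinh(u|t|)/u$ are nondecreasing in $u>0$. Differentiating under the integral gives
\[
|\partial_s\psi_0|\le\tfrac2\pi\{1+\cosh(\omega t)\},\qquad
|\partial_t\psi_0|\le\tfrac2\pi\sinh(\omega|t|).
\]
The Lipschitz bound follows from $e^{\omega t_0}=d^{\gamma/16}$.

Next, $\E[\cos(u(s+\xi))\cosh(u\xi')]=\cos(us)e^{-u^2v/2}e^{u^2v/2}=\cos(us)$. Since $|s|=\frac2\pi\int_0^\infty(1-\cos us)u^{-2}du$, Fubini's theorem gives
\[
\bigl|\E\psi_0(s+\xi,\xi')-|s|\bigr|\le4/(\pi\omega).
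\]
By the bound on $\partial_t\psi_0$ and H\"older's inequality, replacing $\psi_0$ by $\psi$ changes the expectation by at most
\[
\E\bigl[|\xi'|e^{\omega|\xi'|};\,|\xi'|>t_0\bigr]
\le CT^{-1/2}\exp\Bigl(\frac{2C_0\omega^2}T-\frac{Tt_0^2}{4C_0}\Bigr).
\]
For large $A$, this is at most $C/(d\sqrt T)$.
\end{proof}

\section{Proof of Proposition \ref{coupling} (Phase-I Analysis)}\label{app:one}

\textit{Gram matrices.} Let $\Gamma=\var(X_t)$ and $\hat\Gamma_j=n^{-1}\sum_{t\in I_j}X_tX_t^\top$. The eigenvalues of $\Gamma$ lie in $[c,C]$. For a unit vector $v$, the spectral density of $v^\top X_t$ is at most $\tilde pK$. Since $\tilde p\asymp\log T$ and $n\asymp T$, (F1) and (F2) give, with probability at least $1-C/T$,
\[
\|\hat\Gamma_j-\Gamma\|\le C\tilde p^{3/2}\sqrt{d/T}\le CT^{-1/4}(\log T)^{7/4}.
\]
Put $\eta=T^{-2/9}$. For $T\ge T_0$, this event implies
\begin{equation}\label{gram}
(1-\eta)\Gamma\preceq\hat\Gamma_j\preceq(1+\eta)\Gamma,\qquad j=1,2.
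\end{equation}

\textit{Completing the variance.} Let $\Omega=n(1+\eta)\Gamma$. For $t\in I_j$, set $X_t'=X_t$ if $\sum_{s\in I_j,\,s\le t}X_sX_s^\top\preceq\Omega$, and $X_t'=0$ otherwise. The vector $X_t'$ is determined by the innovations before time $t$. Moreover, $\Omega_j=\Omega-\sum_{t\in I_j}X_t'X_t'^\top\succeq0$. Take standard Gaussian $d\times d\tilde p$ matrices $\Xi_1,\Xi_2$, independent of each other and of the process, and define
\[
S_j=\sum_{t\in I_j}a_tX_t'^\top+\Sigma_a^{1/2}\Xi_j\Omega_j^{1/2}.
\]

Fix matrices $U_1,U_2$, and reveal the innovations in order, followed by $\Xi_1,\Xi_2$. Then $Z=\sum_j\tr(U_j^\top S_j)$ is a sum of conditionally centered Gaussian increments. Their conditional variances add up to the constant $v_0=\sum_j\tr(U_j^\top\Sigma_aU_j\Omega)$. Successive conditioning gives $\E\exp(\mathrm iZ+v_0/2)=1$. Hence $S_1,S_2$ are independent and exactly Gaussian, with $\var(\mathrm{vec}\,S_j)=\Omega\otimes\Sigma_a$. Let $G_j$ be the first $dk$ columns of $n^{-1}S_j\Gamma^{-1}$. These matrices have the required joint law.

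\textit{The remainder.} Put $\delta_t=\sum_{\tau>\tilde p}\Pi_\tau y_{t-\tau}$, so that $\E\|\delta_t\|^2\le Cd\rho^{2\tilde p}\le CdT^{-4}$. By Markov's inequality and (F2), with probability at least $1-C/T$,
\[
n^{-1}\sum_{t\in I_j}\|\delta_t\|^2\le dT^{-3},\qquad
\|\Xi_j\|\le C\sqrt{d\tilde p},\qquad \|S_j\|\le C\sqrt{nd\tilde p}.
\]
On \eqref{gram} we have $X_t'=X_t$, $\|\Omega_j\|\le Cn\eta$ and $\|\hat\Gamma_j^{-1}-\Gamma^{-1}\|\le C\eta$. The least squares error is $n^{-1}\sum_{t\in I_j}(a_t+\delta_t)X_t^\top\hat\Gamma_j^{-1}$. It differs from $n^{-1}S_j\Gamma^{-1}$ in operator norm by at most
\[
C\eta\|S_j\|/n+C\sqrt{\eta/n}\,\|\Xi_j\|+C\sqrt{dT^{-3}}
\le C\sqrt{\eta\tilde p}\sqrt{d/T}\le CT^{-1/10}\sqrt{d/T}.
\]
This proves the proposition. \qed

\section{Proof of Proposition \ref{upper} (Phase-II Analysis)}\label{app:two}

By \eqref{transfer} and Jensen's inequality, it suffices to bound $\E\Delta^2$. If $T\log d\le d^2$ or $T$ is below a constant, then $\bar r\ge r\ge c$, and $\Delta\le2K$ suffices. In the remaining case $d\le T$ and $d^2\le T\log T$, so Proposition \ref{coupling} applies.

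Let $\mathcal A$ be the event that its conclusion holds and $\max_j\|G_j\|\le C\sqrt{(d+\log T)/T}$. The complement of $\mathcal A$ contributes at most $C/T\le Cr$ to $\E\Delta^2$. Put $\varepsilon=\max_j\|E_j\|$. By (F2),
\begin{equation}\label{eps}
\E[\varepsilon;\mathcal A]\le C\sqrt{d/T},\qquad
\varepsilon^2\le CT^{-1/10}\sqrt{d/T}\ \text{ on }\mathcal A.
\end{equation}
On $\mathcal A$, Lemma \ref{linear} gives $\|\bar b_i(x)-b_i(x)\|\le C\varepsilon$ for all $i$ and $\|x\|\le K$. Both vectors have norm at most $C$.

\medskip
\noindent\textit{Part (a).} On $\mathcal A$, we have $|\Pen_\alpha(\bar b_i(x))-\Pen_\alpha(b_i(x))|\le C\sqrt d\,\varepsilon$ uniformly in $i$ and $x$. Compare $\hat x_i$ with the feasible point $\beta_i^*$ and apply \eqref{strong}. This gives $\|b_i(\hat x_i)-\beta_i^*\|^2\le C\sqrt d\,\varepsilon/\alpha$, and hence $\Delta^2\le C\sqrt d\,\varepsilon/\alpha$. Now use \eqref{eps}.

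\medskip
\noindent\textit{Part (b).} Write $\kappa=d/\sqrt{T\log d}$. For $x\in\mathcal N_h$, define
\[
\xi=\mathcal L_{i,x}\Bigl(\frac{G_1+G_2}2\Bigr),\qquad
\xi'=\mathcal L_{i,x}\Bigl(\frac{G_1-G_2}2\Bigr),\qquad
Z_i(x)=\sum_{l=1}^D\psi(b_{il}(x)+\xi_l,\xi_l').
\]
The vectors $\xi,\xi'$ are independent, identically distributed and centered Gaussian. Their covariance is at most $(C_0/T)I$ with $C_0=C_0(p,q,K,\rho)$, because $\|\mathcal L_{i,x}(E)\|\le C\|E\|_F$. We bound three errors.

First, Lemma \ref{bias} gives $|\E Z_i(x)-\|b_i(x)\|_1|\le C\kappa$.

Second, the assumptions on $T$ and $M$, with Proposition \ref{grid}, give
\[
\log(2d|\mathcal N_h|)\le Cd^{1-\gamma/4}(\log d)^{3/2}.
\]
Each $Z_i(x)$ is a $Cd^{\gamma/16}\sqrt{d/T}$-Lipschitz function of a standard Gaussian vector generating $(G_1,G_2)$. By (F3),
\[
\E\max_{i,\,x\in\mathcal N_h}|Z_i(x)-\E Z_i(x)|
\le C\frac d{\sqrt T}\,d^{-\gamma/16}(\log d)^{3/4}\le C\kappa.
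\]

Third, on $\mathcal A$, Lemma \ref{linear} and \eqref{eps} give
\[
\|\bar b_i(x)-b_i(x)-\xi\|+\|\tilde b_i(x)-\xi'\|\le CT^{-1/10}\sqrt{d/T}.
\]
Since $T\ge d$, the sum in $\hat F_i(x)$ differs from $Z_i(x)$ by at most $Cd^{\gamma/16-1/10}d/\sqrt T\le C\kappa$. The quadratic term differs from $(\alpha/2)\|b_i(x)\|^2$ by at most $C\varepsilon$.

As $\sqrt{d/T}\le\kappa$, these bounds show that
\[
\mathcal D=\max_{i,\,x\in\mathcal N_h}|\hat F_i(x)-\Pen_\alpha(b_i(x))|
\quad\text{satisfies}\quad \E[\mathcal D;\mathcal A]\le C\kappa.
\]
Our mesh has $M^{4k}h=\kappa$. Proposition \ref{grid} and the definition of $\hat x_i$ therefore give $\Pen_\alpha(b_i(\hat x_i))\le\Pen_\alpha(\beta_i^*)+2\mathcal D+C\kappa$. By \eqref{strong}, $\Delta^2\le C(\mathcal D+\kappa)/\alpha+C\varepsilon^2$ on $\mathcal A$. Taking expectations completes the proof. \qed

\section{Proof of Proposition \ref{lower} (Lower Bounds)}\label{app:lower}

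\subsection{A Family of Processes}

Let $s=\max(p,q)\ge2$, $m=\lfloor d/6\rfloor$, $1\le J\le m$ and $\Sigma_a=I$. Among the components of $y_t$, single out $w_t\in\R^m$ and $u_t,v_t,g_t,g_t',g_t''\in\R^J$. Every component outside $u_t,v_t$ equals its own innovation; we call these components white. Let
\begin{equation}\label{family}
\begin{aligned}
u_t&=Hw_{t-1}+\chi(g_{t-s+1}+g'_{t-s+1})+a_t^u,\\
v_t&=B\{u_{t-1}+a^u_{t-1}+\chi(g_{t-s}-g'_{t-s})\}+Nw_{t-2}+\chi g''_{t-s}+a_t^v.
\end{aligned}
\end{equation}
Here $H,B,N$ have operator norm at most $1$. We allow $\chi=1$ for all orders, and $\chi=0$ when $|p-q|\ge2$. Write $B_i,N_i$ for the $i$th rows, viewed as column vectors. Put $\alpha_\ell=\alpha/2$ if $\ell\le\min(p,q)$, and $\alpha_\ell=\alpha$ otherwise.

\begin{lemma}\label{familylemma}
The process \eqref{family} is a stable, invertible VARMA$(p,q)$ that satisfies the first three conditions in \eqref{class} for $K\ge K_0$. In the equation for $v_{i,t}$, the target has coefficient $B_i+\theta$ on $u_{t-1}$, where $\theta\in\R^J$ minimizes
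\begin{equation}\label{objective}
F(\theta)=\sum_{\pm}\{\Pen_\alpha(B_i\pm\theta)+\chi\Pen_{\alpha_s}(B_i\pm\theta)\}
+\Pen_{\alpha_2}(N_i-H^\top\theta).
\end{equation}
The penalty of this equation is $F(\theta)+\chi\Pen_{\alpha_s}(1)$.
\end{lemma}

\begin{proof}
A white component at any lag up to $s$ is a coordinate of $z_t$, so \eqref{family} has the form \eqref{model}. Order the white components first, then $u$, then $v$. Both lag polynomials are unit triangular, which gives stability and invertibility. Eliminating $a^u_{t-1}$ or $u_{t-1}$ shows that the process is both a VAR$(s)$ and a VMA$(s)$ with bounded coefficients. When $\chi=0$, these orders are $2$. This proves the first two conditions and shows $f_y\succeq cI$.

For the third condition, it suffices to find a subvector $z_t'$ of $z_t$ with the same linear span and with $\var(z_t')\succeq cI$. Eigenvalue interlacing then gives $\Lambda^+_{\min}(\Sigma_z)\ge c$. If $\chi=0$, take all the lags of $y$ when $p\ge q+2$, and all the lags of $a$ when $q\ge p+2$.

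If $\chi=1$, take the following three groups:
\begin{enumerate}
\item one copy of each white component at lags $1,\dots,s$, together with $a^u,a^v$ at lags $1,\dots,q$;
\item $u_{t-\ell}$ for $2\le\ell\le p$;
\item $v_{t-\ell}$ for $1\le\ell\le p$.
\end{enumerate}
Apart from duplicates, only $u_{t-1}$ is omitted. It lies in the span because
\begin{equation}\label{relation}
u_{t-1}-a^u_{t-1}-\chi(g_{t-s}+g'_{t-s})-Hw_{t-2}=0.
\end{equation}
Consider a linear combination of the groups with coefficients $\lambda_1,\lambda_2,\lambda_3$ and variance $1$, and expand it in innovations. The coefficients of $g''_{t-\ell-s}$ show that $\|\lambda_3\|\le1$. Those of $g_{t-\ell-s+1}$, $\ell\ge2$, show that $\|\lambda_2\|\le1+C\|\lambda_3\|$. The first group is orthonormal, so $\|\lambda_1\|\le1+C\|\lambda_2\|+C\|\lambda_3\|$. Thus $\var(z_t')\succeq cI$.

Equivalent coefficient vectors differ by linear relations among the coordinates of $z_t$. When $\chi=1$, we have just shown that duplicates and \eqref{relation} generate all relations. When $\chi=0$, the coordinates $u_{t-1},a^u_{t-1}$ and the copies of $w_{t-2}$ are independent of all other coordinates. The target for $v_{i,t}$ then vanishes on those other coordinates, and again only duplicates and \eqref{relation} matter.

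Add $\theta^\top$ times \eqref{relation} to the equation for $v_{i,t}$. The coefficients of $u_{t-1}$, $a^u_{t-1}$, $g_{t-s}$, $g'_{t-s}$ and $w_{t-2}$ become
\[
B_i+\theta,\quad B_i-\theta,\quad\chi(B_i-\theta),\quad-\chi(B_i+\theta),\quad N_i-H^\top\theta.
\]
The coefficient of a duplicated variable is optimally divided equally between its copies, which halves its quadratic penalty. This gives \eqref{objective}.
\end{proof}

\subsection{A Prior with Vanishing Odd Moments}

\begin{lemma}\label{prior}
There is a universal $A_0$ such that, for every integer $n\ge1$, some random variable $\zeta$ satisfies
\[
|\zeta|\le A_0n,\qquad \E\zeta^2\le A_0,\qquad \mathbb P(\zeta=1)\ge\tfrac{39}{40},\qquad
\E\zeta^l=0\ \text{ for odd }l\le2n.
\]
\end{lemma}

\begin{proof}
Let $R\ge3$. With $a,a'$ ranging over $\{1/3,1/2,1,2,\dots,n\}$, put
\[
\mu_a=\frac1{Ra}\prod_{a'\ne a}\frac{a'^2-R^{-2}}{a'^2-a^2}.
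\]
Lagrange interpolation at the nodes $(Ra)^2$, evaluated at $1$, gives $\sum_a\mu_a(Ra)^l=1$ for odd $l\le2n$. Each numerator lies in $[0,a'^2]$. For integer $a$,
\[
\prod_{\substack{1\le j\le n\\ j\ne a}}\frac{j^2}{|j^2-a^2|}=\frac{2(n!)^2}{(n-a)!(n+a)!}\le2,
\]
and the two fractional nodes contribute a factor at most $Ca^{-4}$. For fractional $a$, the product defining $\mu_a$ is bounded in absolute value by $C\prod_{j\ge1}(1-1/(4j^2))^{-1}<\infty$. Hence $|\mu_a|\le C/(Ra^5)$ with $C$ universal.

Put mass $1$ at $1$ and mass $|\mu_a|$ at $-\sign(\mu_a)Ra$, and normalize. The required odd moments vanish. A sufficiently large universal $R$ gives the other three properties.
\end{proof}

\subsection{Parts (a) and (b)}

Minimax risks are nonincreasing in $T$, and $r=\bar r=1$ for $T\le d$. We may therefore assume $T\ge d$ in all three parts.

\textit{Parameters.} Let $\zeta$ be given by Lemma \ref{prior} with $n=\lceil\log d\rceil$. Let $\mathcal G$ be the set of vectors in $\R^m$ with squared norm at most $10A_0m$ and at least $3m/4$ entries equal to $1$. By Markov's inequality, a vector of $m$ independent copies of $\zeta$ lies in $\mathcal G$ with probability at least $0.8$. Draw $\zeta^{(1)},\dots,\zeta^{(J)}$ independently from its law conditioned on $\mathcal G$, and draw independent uniform signs $\epsilon_1,\dots,\epsilon_J$. For a small constant $c_0$, set
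\[
\delta^2=c_0r,\qquad \eta=\frac{20\alpha\delta}m,\qquad
H=\eta\one\one^\top,\qquad B=\delta I,\qquad N_i=\epsilon_i\eta\delta\,\zeta^{(i)}.
\]
The constants $C,C_1$ below do not depend on $c_0$. We have $\|H\|\le m\eta\le20\delta$, $\|N\|_F\le C\delta^2$ and $\|N_i\|_1\le C\delta^2$. Thus Lemma \ref{familylemma} applies for small $c_0$.

The target is zero in the white equations. Comparing with the penalty of \eqref{family}, its equations for $u_i$ and $v_i$ have total $\ell_1$-norm at most $5\chi+C_1\delta$. Take $c_0$ so small that $C_1\delta\le1$, and choose
\[
J=\min\{m,\lfloor M/(5\chi+C_1\delta)\rfloor\}\ge1.
\]
Every process in the support of the prior then belongs to $\mathcal V(M)$.

\textit{Separation.} Let $\theta$ minimize \eqref{objective}. For small $c_0$, $\|N_i-H^\top\theta\|_\infty\le F(0)\le1$. Suppose $\theta_l\ne0$ for some $l\ne i$. Moving it toward zero decreases the first sum in \eqref{objective} at rate at least $2$. It increases the last term at rate at most $2m\eta<2$. This contradicts minimality, so $\theta=\vartheta e_i$.

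Suppose $\epsilon_i=1$, and consider $F(\vartheta e_i)$ for $-\delta\le\vartheta<\delta$. The $\ell_1$ part of the first sum is constant, and its quadratic part has derivative at most $4\alpha\delta$. At least $3m/4$ entries of $N_i-\eta\vartheta\one$ are positive. The right derivative of $F(\vartheta e_i)$ is therefore at most
\[
4\alpha\delta-\frac{m\eta}2+\alpha\eta(\|N_i\|_1+m\eta\delta)
\le-6\alpha\delta+C\alpha\delta^3<0.
\]
By convexity, the minimizer has $\vartheta\ge\delta$. By symmetry, $\vartheta\le-\delta$ when $\epsilon_i=-1$. The target coefficient of $u_{i,t-1}$ in the equation for $v_{i,t}$ is thus at least $2\delta$ in the first case and at most $0$ in the second.

\textit{Indistinguishability.} We show that the laws of the data given $\epsilon_i=1$ and given $\epsilon_i=-1$ have total variation distance at most $0.6$. Removing the conditioning of $\zeta^{(i)}$ on $\mathcal G$ changes each law by at most $0.2$.

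Reveal the other rows of $N$ and all innovations except those of $v_i$. No other series depends on $v_i$, so the experiment reduces to $Y=XN_i+\xi$. Here $X\in\R^{T\times m}$ is observed, and $X,\xi$ have independent standard Gaussian entries. By (F2) and Markov's inequality, $\|X\|\le20\sqrt T$ with probability at least $0.9$. On that event, $Y$ can be simulated from an observation $\tilde N\sim N(N_i,I/(400T))$: add independent Gaussian noise of covariance $I-XX^\top/(400T)$ to $X\tilde N$.

The coordinates of $20\sqrt T\tilde N$ are independent copies of $\epsilon_i\lambda\zeta+Z$, where $Z\sim N(0,1)$ and
\[
\lambda=20\sqrt T\,\eta\delta\le Cc_0/\sqrt{\log d}.
\]
Let $\nu$ be the total variation distance between the two laws of one coordinate. The standard normal density satisfies $\varphi(y-a)=\varphi(y)\sum_la^l\mathrm{He}_l(y)/l!$, where the Hermite polynomials are orthogonal with squared norms $l!$. The first $2n$ moments of $\zeta$ and $-\zeta$ agree. Cauchy--Schwarz gives, for small $c_0$,
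\[
\nu^2\le\sum_{l>2n}\frac{(\lambda A_0n)^{2l}}{l!}
\le\sum_{l>2n}\Bigl(\frac{e\lambda^2A_0^2n}2\Bigr)^l\le e^{-4n}\le d^{-4}.
\]
Thus $m\nu\le0.1$, and the total distance is at most $0.4+0.1+0.1=0.6$.

Every test of $\epsilon_i$ therefore errs with probability at least $1/5$. By the separation above, each of the $J$ distinguished coefficients has Bayes risk at least $\delta^2/5$. Hence $\mathcal R_{\max}\ge\delta^2/5$ and $\mathcal R_F\ge J\delta^2/5$. Taking $\chi=1$ gives $J\ge c\min\{M,d\}$ and proves (a). Taking $\chi=0$ gives $J\ge c\min\{M/\delta,d\}$ and proves (b).

\subsection{Part (c)}

Take $\chi=1$, $J=m$, $b=m^{-1/2}$ and $\eta=(mT)^{-1/2}/4$. For $\epsilon\in\{-1,1\}^m$, set
\[
H=\eta\,\epsilon\one^\top,\qquad B=N=b\,e_1\one^\top.
\]
These matrices have norm at most $1$, since $m\eta\le1/4$. For $i=1$, the function \eqref{objective} is symmetric in the variables $\epsilon_l\theta_l$. Its unique minimizer therefore has the form $\vartheta\epsilon$.

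On $[-b,b)$, the right derivative of $F(\vartheta\epsilon)$ is at most $4m\alpha\max(\vartheta,0)-m^2\eta$. At $b$, it is at least $4m-2m^2\eta>0$. Consequently,
\[
\vartheta_0:=\min\{b,m\eta/(4\alpha)\}\le\vartheta\le b.
\]
The target of this equation thus has bounded Euclidean norm. The other equations have bounded penalty, so the process lies in $\mathcal V(\infty)$.

Reveal all white components and $u_0$. Reversing one sign $\epsilon_l$ changes the conditional means of $u_{l,t}$ and $v_{1,t}$ by $\pm2\eta\one^\top w_{t-1}$ and $\pm2b\eta\one^\top w_{t-2}$. The Kullback--Leibler divergence is at most $2m\eta^2(2T+1)\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

Under uniform signs, every test of $\epsilon_l$ then errs with probability at least $1/4$. The target coefficient of $u_{l,t-1}$ is $b+\vartheta\epsilon_l$. Summing over $l$, as in Assouad's lemma, gives
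\[
\mathcal R_{\max}\ge m\vartheta_0^2/4\ge c\min\{1,d^2/(\alpha^2T)\}=c\bar r^2.
\]
This completes the proof of Proposition \ref{lower}. \qed

\section{Proof of Proposition \ref{oneone} (The VARMA$(1,1)$)}\label{app:oneone}

In this appendix, $C$ may depend on $M$.

\textit{Structure of the class.} Put $H=[\Pi_1:\cdots:\Pi_{k-1}]$ and $H'=[\Pi_2:\cdots:\Pi_k]$. Row vectors $(\phi,\theta)$ are admissible for equation $i$ exactly when
\[
\phi+\theta=s:=e_i^\top\Pi_1,\qquad \theta H=-e_i^\top H'.
\]
If $\theta$ is orthogonal to the left kernel of $H$, then $(-\theta,\theta)^\top$ is orthogonal to $\ker W$, and its image under $W$ has norm $\|\theta H\|$. Hence $\|H^+\|\le1/\sigma$.

Let $\Theta^*$ be the moving average matrix of the target. Then $\Pi_{\tau+1}=-\Theta^*\Pi_\tau$ for $\tau\ge1$. Since $\Pi_1=HH^+\Pi_1$, we have for $\tau\ge2$
\[
\Pi_\tau=-\Theta^*[\Pi_{\tau-1}:\cdots:\Pi_{\tau+k-3}]H^+\Pi_1.
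\]
The inequality $\|A_1A_2A_3\|_1\le\|A_1\|_1\|A_2\|\|A_3\|_1$ now gives $\|\Pi_\tau\|_1\le C\rho^\tau$. In particular, $\sum_{\tau\ge1}\|\Pi_\tau\|_1\le M_1$ for a constant $M_1$. From $H^+=(H^\top H)^+H^\top$, we obtain for every row vector $v$
\begin{equation}\label{lone}
\|vH^+\|_1\le\sigma^{-2}\|v\|\,\|H\|_1\le C\|v\|.
\end{equation}

\textit{Phase-I.} Put $\varepsilon=(\log(dT)/T)^{1/4}$. We may assume $\varepsilon\le c$, since the zero estimator suffices otherwise. We use the persistence argument of \cite{greenshtein}. Let $\hat B$ minimize the average of $\|y_t-BX_t\|^2$ over $\tilde p<t\le T$, subject to $\|B\|_1\le M_1$.

By (F1), polarization and a union bound, all sample second moments of $(y_t,X_t)$ are within $C\varepsilon^2$ of their means with probability at least $1-1/T$. Work on this event. Up to a term not involving $B$, the empirical loss is then within $C\varepsilon^2$ of $R(B)=\E\|y_t-BX_t\|^2$ on the constraint set. So $R(\hat B)\le R(\Pi_{1:\tilde p})+C\varepsilon^2$. By Proposition \ref{finite}(a) and (F1),
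\[
R(B)-\tr\Sigma_a\asymp\|B-\Pi_{1:\tilde p}\|_F^2+\sum_{\tau>\tilde p}\|\Pi_\tau\|_F^2.
\]
The last sum is at most $CT^{-4}$. Hence $\|\hat B-\Pi_{1:\tilde p}\|_F\le C\varepsilon$.

\textit{Phase-II.} Fix $i$, and put $w=\theta-\phi$ and $g=-2e_i^\top H'-sH$. By \eqref{pair}, the target difference $w^*$ minimizes
\[
J_s(w)=\sum_j(|w_j|-|s_j|)_++\frac\alpha4\|w\|^2\qquad\text{subject to }wH=g.
\]
Form $\hat s,\hat H,\hat g$ from $\hat B$. For a large constant $C_2$, let $\hat w$ minimize $J_{\hat s}$ subject to $\|w\|\le2K$ and $\|w\hat H-\hat g\|\le C_2\varepsilon$. Set $\hat w=0$ if there is no feasible point.

For the analysis, define $\mathcal S(w)_j=\sign(w_j)(|w_j|-|\hat s_j-s_j|)_+$. For every $w$,
\[
J_{\hat s}(\mathcal S(w))\le J_s(w),\qquad
J_s(\mathcal S(w))\le J_{\hat s}(w),\qquad
\|\mathcal S(w)-w\|\le C\varepsilon.
\]
The point $\mathcal S(w^*)$ is feasible for large $C_2$. It follows that
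\[
J_s(\mathcal S(\hat w))\le J_{\hat s}(\hat w)\le J_{\hat s}(\mathcal S(w^*))\le J_s(w^*).
\]

The residual $v=\mathcal S(\hat w)H-g$ lies in the row space of $H$ and has norm at most $C\varepsilon$. Thus $w'=\mathcal S(\hat w)-vH^+$ satisfies $w'H=g$. By \eqref{lone}, $J_s(w')\le J_s(w^*)+C\varepsilon$. Strong convexity gives $\|w'-w^*\|^2\le C\varepsilon/\alpha$, and so $\|\hat w-w^*\|^2\le C\varepsilon/\alpha$.

Apply \eqref{final} with $\frac12(\hat s-\hat w,\hat s+\hat w)^\top$ in place of $\bar b_i(\hat x_i)$. The same event works for all $i$, so \eqref{transfer} yields $\mathcal R_F\le C\sqrt{\varepsilon/\alpha}+C/T$. This is the upper bound.

\textit{Lower bound.} Let $b^2=\min\{1,\log(d-2)/(3T)\}$. For $3\le j\le d$, consider
\[
y_{1,t}=y_{2,t-1}+by_{j,t-1}+a_{1,t},
\]
with all other components white and $\Sigma_a=I$. The target has $\ell_1$-norm at most $3$. The interlacing argument of Lemma \ref{familylemma}, with $z_t'=(a_{t-1}^\top,y_{1,t-1})^\top$, shows that these processes belong to $\mathcal V(M)$.

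Since $\Phi_1+\Theta_1=\Pi_1$, their targets for the first equation are at distance at least $b$ from each other. Their pairwise Kullback--Leibler divergences are at most $Tb^2$, even after revealing all white components. By Fano's inequality, every estimate of a uniformly drawn $j$ errs with probability at least
\[
1-\frac{Tb^2+\log2}{\log(d-2)}\ge\frac13.
\]
Hence $\mathcal R_{\max}\ge b^2/12$. \qed

\end{document}
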